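# A SHORT PROOF OF THE NORMALITY CRITERION FOR GOOD'S ESTIMATOR OF SAMPLE COVERAGE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the criterion of Zhang and Zhang [*Ann. Statist.* **37** (2009) 2582–2595] for Good's coverage estimator to have a normal limit. One argument covers the whole range of the theorem, so that Esty's normal limit law becomes a consequence instead of an ingredient. The argument also shows that the same criterion is necessary for the studentized estimator.

*Key words and phrases.* Sample coverage, Turing's formula, Poisson embedding, Lindeberg condition.

**1. Introduction.** Consider $n$ independent draws from a countable collection of species, where species $i$ has probability $p_{in}$ and $\sum_i p_{in}=1$. The probabilities may change with $n$; we suppress this dependence in $P$ and $E$. If species $i$ appears $X_i(n)$ times, the mass missed by the sample and the number of species seen exactly $j$ times are

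$$Q_n=\sum_i p_{in}I\{X_i(n)=0\},\qquad F_j(n)=\sum_i I\{X_i(n)=j\}.\tag{1.1}$$

Following an idea of Turing, Good [5] estimated $Q_n$ by $\widehat Q_n=F_1(n)/n$. Write

$$\xi_n=n(\widehat Q_n-Q_n),\qquad v_n(x,y)=x(1-x/n)+2y.\tag{1.2}$$

Confidence intervals for $Q_n$ rest on the limit law

$$\frac{\xi_n}{\{v_n(EF_1(n),EF_2(n))\}^{1/2}}\xrightarrow{\mathrm D}N(0,1)\tag{1.3}$$

and on its studentized form

$$\frac{\xi_n}{\{v_n(F_1(n),F_2(n))\}^{1/2}}\xrightarrow{\mathrm D}N(0,1).\tag{1.4}$$

A ratio with zero denominator may be given any value in $[-\infty,\infty]$ determined by its numerator.

Esty [3] obtained both laws when $EF_1(n)/n$ has a limit in $(0,1)$ and $EF_2(n)/n$ converges. Zhang and Zhang [12] determined exactly when (1.3) holds, assuming only that $EF_1(n)/n$ stays away from one. Chang and Grabchak [1] later gave criteria of this kind for Turing estimators of higher order. The proof in [12] distinguishes three cases and quotes Esty's theorem for one of them. It also requires a comparison of binomial and Poisson moments, a martingale maximal inequality and, for the assertion about (1.4), a separate Poisson limit theorem.

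This paper replaces those ingredients with two observations. First, if the variance of the Poissonized error stays bounded, then both statistics have an atom whose mass stays away from zero. Second, if that variance diverges, then the Poissonized error is, up to a negligible remainder, $\xi_n$ plus an *independent* and asymptotically normal term. The second observation needs only Chebyshev's inequality, because the error is a difference of two monotone processes. The Lindeberg–Feller theorem then gives both directions of the criterion.

Several devices are borrowed. The Poissonized error, its comparison with $\xi_n$ at the $n$th arrival time, the use of the Lindeberg–Feller theorem and the route to ratio consistency come from [12]. The independence of arrival times and labels is a standard tool for urn problems; see Holst [6]. Removing a linear term and cancelling its characteristic function is the de-Poissonization method of Kesten and Lee [9]; see also Penrose [11]. Monotonicity is used to de-Poissonize occupancy counts by Dutko [2], Gnedin, Hansen and Pitman [4] and Janson [7]. Our atom is a quantitative form of the easy half of Lévy's [10] criterion for a series of independent variables to have a discontinuous law.

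Section 2 states and proves the theorem, and Section 3 illustrates the two observations. Two lemmas are proved in the Appendix.

**2. Main results and proofs.**

2.1. *Main results.* Discard species of probability zero, and put

$$\lambda_i=np_{in},\qquad a_n=\sum_i\lambda_ie^{-\lambda_i},\qquad s_n^2=\sum_i(\lambda_i+\lambda_i^2)e^{-\lambda_i}.\tag{2.1}$$

Since $\sum_i\lambda_i=n$ and $(1+x)e^{-x}\le1$, we have $0<a_n\le s_n^2\le n$.

THEOREM 1. *Assume*

$$\limsup_{n\to\infty}EF_1(n)/n<1.\tag{2.2}$$

*Then each of (1.3) and (1.4) is equivalent to the pair of conditions*

$$EF_1(n)+EF_2(n)\to\infty,\tag{2.3}$$

$$s_n^{-2}\sum_i\lambda_i^2e^{-\lambda_i}I\{\lambda_i>\varepsilon s_n\}\to0\qquad\text{for every }\varepsilon>0.\tag{2.4}$$

*When these conditions are satisfied,*

$$\widehat Q_n/Q_n\to1\quad\text{in probability}.\tag{2.5}$$

REMARK 1. This contains Theorem 1 and Corollary 1 of [12]. There it is shown that (2.3) and (2.4) are equivalent under (1.4). Here (1.4) implies both.

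REMARK 2. Esty's theorem follows. If $EF_1(n)/n\to c\in(0,1)$, then $s_n^2$ has order $n$ by (2.6) below, while the sum in (2.4) is at most $n\sup_{x>\varepsilon s_n}xe^{-x}=o(n)$.

2.2. *Poisson embedding and proof of the theorem.* For each $n$, let $N_i(t)$ be independent Poisson processes with rates $\lambda_i$, and let $T$ be the time of the $n$th point of their superposition. The superposition has rate $n$. The species labels of its points are i.i.d. with law $(p_{in})$ and are independent of the arrival times. We may therefore take $X_i(n)=N_i(T)$, and *the sample is then independent of $T$*. As $nT$ is a sum of $n$ independent standard exponential variables,

$$W_n=\sqrt n\,(T-1)\xrightarrow{\mathrm D}N(0,1),\qquad EW_n^2=1.$$

Define

$$\Phi_j(t)=\sum_iI\{N_i(t)=j\},\qquad \zeta(t)=\sum_i\big[I\{N_i(t)=1\}-\lambda_iI\{N_i(t)=0\}\big].$$

At time $T$ these equal $F_j(n)$ and $\xi_n$. At time $1$ they are sums of independent variables, and

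$$E\Phi_1(1)=a_n,\qquad E\Phi_1(1)+2E\Phi_2(1)=s_n^2,\qquad \operatorname{Var}\Phi_j(1)\le E\Phi_j(1)\le s_n^2\quad(j=1,2).$$

The following lemmas compare the two times.

LEMMA 1. *Let $D_n$ be the number of species with $\min\{N_i(T),3\}\ne\min\{N_i(1),3\}$. Then $ED_n=o(1+s_n^2)$. In particular,*

$$E|F_j(n)-\Phi_j(1)|=o(1+s_n^2),\qquad j=1,2.\tag{2.6}$$

LEMMA 2. *If $s_n\to\infty$, then*

$$\xi_n=\zeta(1)+a_n(T-1)+o_P(s_n),\qquad F_1(n)=\Phi_1(1)+O_P(s_n).\tag{2.7}$$

We use the Lindeberg–Feller theorem in the following form ([8], Theorem 5.12). For each $n$, let $Y_{in}$ be independent and centered, with $\sum_iEY_{in}^2=s_n^2$, and suppose $\sup_iEY_{in}^2=o(s_n^2)$. Then $\sum_iY_{in}/s_n\xrightarrow{\mathrm D}N(0,1)$ if and only if

$$s_n^{-2}\sum_iEY_{in}^2I\{|Y_{in}|>\varepsilon s_n\}\to0\qquad\text{for every }\varepsilon>0.\tag{2.8}$$

Infinite rows reduce to finite ones on dropping a tail of variance $o(s_n^2)$.

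PROOF OF THEOREM 1. By (2.6), $EF_1(n)+2EF_2(n)=s_n^2+o(1+s_n^2)$. Thus (2.3) is equivalent to $s_n\to\infty$.

*Step 1. Each of (1.3) and (1.4) forces $s_n\to\infty$.* Let $A_n$ be the event that

$$X_i(n)=0\ \text{ whenever }\lambda_i\le1,\qquad X_i(n)\ge3\ \text{ whenever }\lambda_i>1.$$

On $A_n$ we have $F_1(n)=F_2(n)=0$ and $\xi_n=-\sum_{\lambda_i\le1}\lambda_i$, so both statistics are constant on $A_n$. Convergence to a continuous distribution function is uniform. Hence either limit law implies $P(A_n)\to0$.

Let $q_i$ be the probability that $N_i(1)$ violates the requirement placed on $X_i(n)$. It equals $(e^{\lambda_i}-1)e^{-\lambda_i}$ if $\lambda_i\le1$, and $(1+\lambda_i+\lambda_i^2/2)e^{-\lambda_i}$ if $\lambda_i>1$. In both cases

$$q_i\le 5/(2e)<0.92,\qquad q_i\le2(\lambda_i+\lambda_i^2)e^{-\lambda_i}.$$

If no $N_i(1)$ violates its requirement and $D_n=0$, then $A_n$ occurs. Since $1-q\ge e^{-3q}$ on $[0,0.92]$,

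$$P(A_n)\ge\prod_i(1-q_i)-P(D_n\ge1)\ge e^{-6s_n^2}-ED_n.$$

By Lemma 1, the right side has a positive lower limit along any subsequence on which $s_n$ is bounded. This proves the claim.

Every alternative in the theorem therefore implies $s_n\to\infty$, which we assume from now on.

*Step 2. The two normalizations agree.* Put $\theta_n=a_n^2/(ns_n^2)$. By (2.6), $\theta_n\le a_n/n=EF_1(n)/n+o(1)$, so (2.2) gives $\limsup_n\theta_n<1$. By (2.6) and Chebyshev's inequality,

$$EF_j(n)=E\Phi_j(1)+o(s_n^2),\qquad F_j(n)=E\Phi_j(1)+o_P(s_n^2),\qquad j=1,2.$$

The partial derivatives of $v_n$ are at most $2$ in absolute value for $0\le x\le n$, and

$$v_n(E\Phi_1(1),E\Phi_2(1))=s_n^2-a_n^2/n=(1-\theta_n)s_n^2.$$

By Slutsky's theorem, each of (1.3) and (1.4) is thus equivalent to

$$\frac{\xi_n}{s_n\sqrt{1-\theta_n}}\xrightarrow{\mathrm D}N(0,1).\tag{2.9}$$

*Step 3. Conditions (2.9) and (2.4) are equivalent.* By Lemma 2,

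$$\zeta(1)/s_n=\xi_n/s_n-\sqrt{\theta_n}\,W_n+o_P(1),$$

where $W_n$ is independent of $\xi_n$. Every subsequence has a further subsequence on which $\theta_n\to\theta$ for some $\theta\in[0,1)$. Along the latter, for all real $u$,

$$Ee^{\mathrm iu\zeta(1)/s_n}=e^{-\theta u^2/2}\,Ee^{\mathrm iu\xi_n/s_n}+o(1).$$

The left side tends to $e^{-u^2/2}$ exactly when $Ee^{\mathrm iu\xi_n/s_n}\to e^{-(1-\theta)u^2/2}$. Hence (2.9) holds if and only if $\zeta(1)/s_n\xrightarrow{\mathrm D}N(0,1)$.

The $i$th summand $Y_{in}$ of $\zeta(1)$ equals $1$ with probability $\lambda_ie^{-\lambda_i}$, equals $-\lambda_i$ with probability $e^{-\lambda_i}$, and is zero otherwise. It is centered, and its variance $(\lambda_i+\lambda_i^2)e^{-\lambda_i}$ is bounded by an absolute constant. As $s_n\to\infty$, the Lindeberg–Feller theorem applies. Once $\varepsilon s_n\ge1$, the expressions in (2.8) and (2.4) are identical. This proves the equivalences in the theorem.

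*Step 4. Ratio consistency.* Splitting $\sum_i\lambda_i^2e^{-\lambda_i}$ at $\lambda_i=\varepsilon s_n$ and using (2.4), we get

$$s_n^2\le(1+\varepsilon s_n)a_n+o(s_n^2).$$

Thus $\liminf_n a_n/s_n\ge1/\varepsilon$ for every $\varepsilon>0$, that is, $s_n=o(a_n)$. Lemma 2 and Chebyshev's inequality give $n\widehat Q_n=a_n+O_P(s_n)$. By (2.9), also $nQ_n=n\widehat Q_n-\xi_n=a_n+O_P(s_n)$. Dividing gives (2.5). □

**3. Examples.** The first example concerns the linear term in (2.7), and the second concerns the atom in Step 1.

EXAMPLE 1 (*Uniform populations*). Take $k_n$ equally likely species, with $n/k_n\to c\in(0,\infty)$. Then $a_n\sim ne^{-c}$ and $s_n^2\sim n(1+c)e^{-c}$, so both limit laws hold. By Lemma 2, $\{\xi_n-\zeta(1)\}/s_n$ is asymptotically normal with variance $e^{-c}/(1+c)>0$. The approximation $\xi_n=\zeta(1)+o_P(s_n)$ therefore fails, which is why this regime needs separate treatment in [12]. Keeping the linear term removes that need.

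EXAMPLE 2 (*A fixed geometric population*). Take $p_{in}=2^{-i}$. Since $(x+x^2)e^{-x}$ is at most a constant times $\min(x,1/x)$, the sequence $s_n$ is bounded. Thus (2.2) holds and (2.3) fails. Condition (2.4) also fails, because for every $n$ some $\lambda_i$ lies in $[1/2,1)$. When both conditions fail, the statement in [12] does not decide whether (1.4) holds. Step 1 shows that it does not.

## APPENDIX: PROOFS OF LEMMAS

Both lemmas rest on one estimate. For $n\ge8$, put $\delta=n^{-1/3}\le1/2$ and $J=[1-\delta,1+\delta]$, and let

$$\gamma_i=\lambda_i(1+\lambda_i)^2e^{-(1-\delta)\lambda_i},\qquad\Gamma_n=\sum_i\gamma_i.$$

If $\lambda_i\le n^{1/4}$, then $(1+\lambda_i)e^{\delta\lambda_i}\le2en^{1/4}$. The other terms of $\Gamma_n$ total at most $n\sup_{x>n^{1/4}}(1+x)^2e^{-x/2}=o(1)$. Therefore

$$\Gamma_n\le2en^{1/4}s_n^2+o(1),\qquad\text{so that}\qquad\delta\Gamma_n=o(1+s_n^2).\tag{A.1}$$

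The $r$th point $\tau_{ir}$ of $N_i$ has density $f_{ir}(t)=\lambda_i^rt^{r-1}e^{-\lambda_it}/(r-1)!$. Also $f_{i1}'(t)=-\lambda_i^2e^{-\lambda_it}$ and $f_{i2}'(t)=\lambda_i^2(1-\lambda_it)e^{-\lambda_it}$. Hence, on $J$,

$$\max\big\{(1+\lambda_i)^2f_{i1},\ f_{i2},\ f_{i3},\ (1+\lambda_i)|f_{i1}'|,\ |f_{i2}'|\big\}\le2\gamma_i.\tag{A.2}$$

PROOF OF LEMMA 1. If $T\in J$, each species counted by $D_n$ has one of $\tau_{i1},\tau_{i2},\tau_{i3}$ in $J$. By (A.2),

$$ED_nI\{T\in J\}\le12\,\delta\Gamma_n.$$

In any case, $D_n$ is at most the number $|\sum_iN_i(1)-n|$ of points between times $1$ and $T$, which has second moment $n$. Chernoff's bound for the gamma distribution gives $P(T\notin J)\le2e^{-n\delta^2/4}$. By the Cauchy–Schwarz inequality,

$$ED_nI\{T\notin J\}\le\big(2ne^{-n^{1/3}/4}\big)^{1/2}\to0.$$

The first assertion now follows from (A.1). It implies (2.6), since $|F_j(n)-\Phi_j(1)|\le D_n$ for $j=1,2$. □

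PROOF OF LEMMA 2. Since $\sum_i\lambda_i=n$, we can write $\zeta(t)=U(t)-V(t)-n$ with the nondecreasing processes

$$U(t)=\sum_i(1+\lambda_i)I\{\tau_{i1}\le t\},\qquad V(t)=\sum_iI\{\tau_{i2}\le t\}.$$

Let $G$ be either process, and let $g(t)=EG(t)$. By (A.2), $g$ may be differentiated twice term by term on $J$, and $|g''|\le2\Gamma_n$ there. We have $g'(1)=s_n^2$ for $G=U$, and $g'(1)=s_n^2-a_n$ for $G=V$. For $t\in J$, the increment $G(t)-G(1)$ is a weighted sum of independent indicators, and (A.2) bounds its variance by $2\delta\Gamma_n$.

Put

$$h_n(x)=\frac{G(1+x/\sqrt n)-G(1)}{s_n},\qquad b_n=\frac{g'(1)}{s_n\sqrt n}\in[0,1].$$

For fixed $x$, the time $1+x/\sqrt n$ eventually lies in $J$. Taylor's formula, (A.1) and $s_n\le\sqrt n$ then give

$$|Eh_n(x)-b_nx|\le\frac{x^2\Gamma_n}{ns_n}\to0,\qquad\operatorname{Var}h_n(x)\le\frac{2\delta\Gamma_n}{s_n^2}\to0.$$

So $h_n(x)-b_nx=o_P(1)$ for each $x$. Because $h_n$ is nondecreasing and $0\le b_n\le1$, for each fixed integer $m\ge1$,

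$$\sup_{|x|\le m}|h_n(x)-b_nx|\le\frac1m+\max_{k\in\mathbb Z,\,|k|\le m^2}\Big|h_n\Big(\frac km\Big)-\frac{b_nk}{m}\Big|=\frac1m+o_P(1).$$

As $P(|W_n|>m)\le m^{-2}$ and $m$ is arbitrary, $h_n(W_n)=b_nW_n+o_P(1)$. In other words,

$$G(T)-G(1)=g'(1)(T-1)+o_P(s_n)=O_P(s_n).\tag{A.3}$$

Subtracting (A.3) for $V$ from (A.3) for $U$ gives the first part of (2.7). Finally, $\Phi_1$ changes only by unit jumps at the times $\tau_{i1}$ and $\tau_{i2}$, so

$$|\Phi_1(T)-\Phi_1(1)|\le|U(T)-U(1)|+|V(T)-V(1)|=O_P(s_n).\qquad\square$$
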